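# A SHORT CONVERGENCE PROOF FOR A HYBRID DERIVATIVE-FREE PROJECTION ALGORITHM FOR CONSTRAINED NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Muangchoo (2021) proposed a hybrid conjugate gradient projection algorithm for nonlinear equations with convex constraints in $\mathbb{R}^n$. The main theorem of that paper states that the residual norms have lower limit zero, provided that a solution exists and the mapping is Lipschitz continuous and satisfies a weak monotonicity condition. We give a shorter proof for the same algorithm, with two misprints in its statement corrected. The proof rests on one observation: at a cluster point that is not a solution, the conjugate gradient correction would vanish. This replaces the estimates on step sizes and search directions. It also gives a stronger result: Lipschitz continuity can be weakened to continuity, and the whole sequence of iterates converges to a solution.

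**Keywords:** nonlinear equations, convex constraints, conjugate gradient method, projection method, global convergence

## 1. INTRODUCTION

Projection methods are a standard tool for large systems of nonlinear equations, since they need no derivatives and store only a few vectors. This paper concerns one such method for the problem

$$T(k)=0,\quad k\in\Lambda, \tag{1}$$

where $T:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and $\Lambda\subseteq\mathbb{R}^n$ is nonempty, closed and convex. Related problems arise in equilibrium modelling (Dirkse & Ferris, 1995) and compressed sensing (Blumensath, 2013).

The approach goes back to Solodov and Svaiter (1998, 1999). A line search produces a hyperplane that separates the current iterate from the solutions, and a projection produces the next iterate. Muangchoo (2021) combined this scheme with the hybrid conjugate gradient parameter of Mohamed et al. (2020). Theorem 1 of Muangchoo's paper states that the iterates satisfy $\liminf_{t\to\infty}\|T(k_t)\|=0$ if (1) is solvable, $T$ is Lipschitz continuous, and the weak monotonicity condition (9) below holds.

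The proof given there is the only one we know for this algorithm. Besides the descent property, the finiteness of the line search and the Solodov–Svaiter distance inequality, it uses three estimates:

- a lower bound on the step size in terms of the Lipschitz constant;
- the summability of the fourth powers of the distances from the iterates to the trial points;
- a uniform upper bound on the search directions.

General analyses of projection methods for monotone equations were given by Gonçalves and Menezes (2021) and Ou and Li (2023). The argument closest to ours is that of Jin et al. (2024, Lemma 4.2 and Theorem 4.1). It assumes that the directions are bounded by a fixed multiple of the residuals, and shows that the distances to the trial points tend to zero. It then extracts convergent subsequences of both iterates and directions, and passes to the limit in the last rejected step of the line search. Kimiaei et al. (2026) treat Lipschitz monotone mappings by enforcing angle and length conditions on the directions and bounding the step sizes from below. Muangchoo's algorithm enforces no upper bound on its directions, so either route would have to begin by proving one. Results without Lipschitz continuity, for other directions, also appear in Ibrahim et al. (2023) and Hamiss et al. (2026).

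In this paper, we prove Muangchoo's theorem without any of the three estimates above. Rather than bounding the directions, we compute their limit. Consecutive iterates approach each other, so at a cluster point $\bar k$ with $T(\bar k)\neq0$ the directions would tend to a negative multiple of $T(\bar k)$. One fixed step would then pass the line search, which the distance inequality rules out. For a solvable problem satisfying (9), this argument needs only continuity and shows that the iterates converge to a solution.

The distance inequality and the use of a cluster point are due to Solodov and Svaiter. The idea that short steps restart a method of Polak–Ribière type comes from unconstrained optimisation (Powell, 1977; Gilbert & Nocedal, 1992). Our contribution is to use this restart effect in place of the three estimates.

Section 2 states the algorithm, Section 3 proves its convergence, and Section 4 concludes. Since the algorithm is unchanged, we report no numerical experiments.

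## 2. ALGORITHM

In this section, we recall the method of Muangchoo (2021). Fix $c>0$, and write $T_t=T(k_t)$ and $y_{t-1}=T_t-T_{t-1}$. The first search direction is $j_0=-T_0$. For $t\ge1$,

$$j_t=-(c+\rho_t)T_t+\delta_t j_{t-1},\qquad \rho_t:=\frac{\|y_{t-1}\|}{\|j_{t-1}\|}, \tag{2}$$

where $\delta_t:=\max\{0,\min\{\delta_t^{ESMR},\delta_t^{ERMIL}\}\}$ and

$$\delta_t^{ESMR}:=\max\left\{0,\frac{\|T_t\|^2-|T_t^\top T_{t-1}|}{\|j_{t-1}\|^2}\right\},\qquad \delta_t^{ERMIL}:=\frac{T_t^\top y_{t-1}}{\|j_{t-1}\|^2}. \tag{3}$$

Since $0\le\delta_t\le|\delta_t^{ERMIL}|$, the Cauchy–Schwarz inequality gives

$$\|\delta_t j_{t-1}\|\le\rho_t\|T_t\|. \tag{4}$$

Hence $-T_t^\top j_t\ge(c+\rho_t)\|T_t\|^2-\rho_t\|T_t\|^2$. Thus, for $t\ge1$,

$$-T_t^\top j_t\ge c\|T_t\|^2,\qquad\text{and so}\qquad \|j_t\|\ge c\|T_t\|. \tag{5}$$

**Definition 1**

For $p\in\mathbb{R}^n$, the projection $P_\Lambda[p]$ is the point of $\Lambda$ nearest to $p$. We use the standard fact that

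$$\|P_\Lambda[p]-P_\Lambda[q]\|\le\|p-q\|\quad\text{for all }p,q\in\mathbb{R}^n. \tag{6}$$

**Algorithm 1**

**Input.** Choose $k_0\in\Lambda$, $Tol\ge0$, $r\in(0,1)$, $x\in(0,2)$ and $a,c,\mu>0$. Put $t=0$.

**Step 0.** If $\|T_t\|\le Tol$, stop. Otherwise, form $j_t$ as above.

**Step 1.** Let $\alpha_t$ be the largest $\alpha\in\{a,ar,ar^2,\dots\}$ for which

$$-T(k_t+\alpha j_t)^\top j_t\ge\mu\alpha\|j_t\|^2. \tag{7}$$

**Step 2.** Form the trial point $v_t=k_t+\alpha_tj_t$.

**Step 3.** If $v_t$ solves (1), stop. Otherwise, put

$$k_{t+1}=P_\Lambda\left[k_t-x\,\frac{T(v_t)^\top(k_t-v_t)}{\|T(v_t)\|^2}\,T(v_t)\right]. \tag{8}$$

**Step 4.** Increase $t$ by one and go to Step 0.

This statement corrects two misprints in Muangchoo (2021). First, the minus sign in (7) is missing from formula (12) of that paper, although its proofs use it. Without the sign, no step is accepted even for $T(k)=k$ and $a=1$. Second, Step 4 there returns to Step 1, which would skip the new direction. We also allow $Tol=0$, so that infinite runs are covered.

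## 3. GLOBAL CONVERGENCE

In this section, we prove convergence under the hypotheses of Muangchoo (2021), with continuity in place of Lipschitz continuity.

**Assumption 1**

(i) The set $\Lambda^*$ of solutions of (1) is nonempty.

(ii) $T$ is continuous on $\mathbb{R}^n$.

(iii) For all $k^*\in\Lambda^*$ and $v\in\mathbb{R}^n$,

$$T(v)^\top(v-k^*)\ge0. \tag{9}$$

**Lemma 1**

*Let $T$ be continuous and let $T(\bar k)^\top\bar j<0$. Then there is an $\bar\alpha\in\{a,ar,ar^2,\dots\}$ such that*

$$-T(k+\bar\alpha j)^\top j>\mu\bar\alpha\|j\|^2$$

*for all $(k,j)$ in a neighbourhood of $(\bar k,\bar j)$.*

**Proof.** The function $(k,j,\alpha)\mapsto-T(k+\alpha j)^\top j-\mu\alpha\|j\|^2$ is continuous and is positive at $(\bar k,\bar j,0)$. It is therefore positive near that point, and $ar^m\to0$ as $m\to\infty$. ∎

In particular, Algorithm 1 is well defined. If $T_t\ne0$, then $T_t^\top j_t<0$, by (5) or because $j_0=-T_0$. Thus $j_t\ne0$, the step $\alpha_t$ exists by Lemma 1, and (7) forces $T(v_t)\ne0$. No denominator vanishes, and the algorithm can stop only in Step 0.

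**Lemma 2**

*Let Assumption 1 hold, let Algorithm 1 generate an infinite sequence $\{k_t\}$, and put*

$$h_t:=\frac{T(v_t)^\top(k_t-v_t)}{\|T(v_t)\|}.$$

*Then $\{\|k_t-k^*\|\}$ is nonincreasing for every $k^*\in\Lambda^*$. Moreover, $h_t\to0$ and $k_{t+1}-k_t\to0$.*

**Proof.** Let $u_t=T(v_t)/\|T(v_t)\|$, so that (8) reads $k_{t+1}=P_\Lambda[k_t-xh_tu_t]$. By (7), $h_t>0$. For $k^*\in\Lambda^*$, condition (9) gives

$$u_t^\top(k_t-k^*)=h_t+u_t^\top(v_t-k^*)\ge h_t.$$

Using (6) and expanding the square, we obtain

$$\|k_{t+1}-k^*\|^2\le\|k_t-k^*-xh_tu_t\|^2\le\|k_t-k^*\|^2-x(2-x)h_t^2.$$

Hence $\{\|k_t-k^*\|\}$ is nonincreasing and convergent, and so $h_t\to0$. Since $k_t\in\Lambda$, (6) also gives $\|k_{t+1}-k_t\|\le xh_t\to0$. ∎

**Theorem 1**

*Let Assumption 1 hold, and let Algorithm 1 generate an infinite sequence $\{k_t\}$. Then $\{k_t\}$ converges to a solution of (1), and*

$$\lim_{t\to\infty}\|T_t\|=0. \tag{10}$$

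*Consequently, under Assumption 1, the algorithm stops after finitely many iterations whenever $Tol>0$.*

**Proof.** By Lemma 2, $\{k_t\}$ is bounded. So $k_t\to\bar k\in\Lambda$ along some infinite set $K$ of indices $t\ge2$. By the same lemma, $k_{t-1}\to\bar k$ along $K$ as well.

Suppose that $T(\bar k)\ne0$. By (5), (2) and (4), along $K$,

$$\rho_t\le\frac{\|T_t-T_{t-1}\|}{c\|T_{t-1}\|}\to0\qquad\text{and}\qquad\|j_t+cT_t\|\le2\rho_t\|T_t\|\to0.$$

Thus $j_t\to\bar j:=-cT(\bar k)$ along $K$. Lemma 1 at $(\bar k,\bar j)$ gives a fixed step $\bar\alpha$ that passes (7) for all large $t\in K$. For these $t$ we have $\alpha_t\ge\bar\alpha$, and (7) yields

$$\mu\bar\alpha^2\|j_t\|^2\le\mu\alpha_t^2\|j_t\|^2\le-\alpha_tT(v_t)^\top j_t=h_t\|T(v_t)\|.$$

Along $K$, the left side tends to $\mu\bar\alpha^2\|\bar j\|^2>0$. The right side tends to zero, because $h_t\to0$, $T$ is continuous, and $v_t=k_t+\alpha_tj_t$ is bounded along $K$ (as $\alpha_t\le a$). This is a contradiction.

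Therefore $\bar k\in\Lambda^*$. By Lemma 2, $\{\|k_t-\bar k\|\}$ is nonincreasing. It tends to zero along $K$, so $k_t\to\bar k$, and (10) follows by continuity. ∎

**Remark 1**

A Lipschitz mapping is continuous, so Theorem 1 contains Theorem 1 of Muangchoo (2021), for all admissible parameters. It is also strictly more general. Test Problem 6 of that paper has the components $e^{k^{(i)}}-1$, where $k^{(i)}$ is the $i$th coordinate of $k$, and $\Lambda=\mathbb{R}^n_+$. This mapping satisfies Assumption 1 with $\Lambda^*=\{0\}$, but it is not Lipschitz continuous on $\mathbb{R}^n$.

## 4. CONCLUSION

We have derived the global convergence of Muangchoo's algorithm from inequality (4), the Solodov–Svaiter distance inequality and one passage to the limit. The proof needs no Lipschitz estimate of the step size, no fourth-power series and no uniform bound on the directions. It shows that if (1) is solvable and $T$ is continuous and satisfies (9), then every infinite sequence generated by the algorithm converges to a solution.
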